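# Sensitivity of parabolic optimal control to the generator – a logarithmic convexity based approach

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the optimal control of $y'=Ay$ on $[0,T]$ through the initial datum, for a nonpositive self-adjoint generator $A$, a quadratic tracking cost and a ball constraint on the final state. We ask how much stability under a change of $A$ remains if the bound may depend neither on the weights in the cost nor on the radius of the ball. For a fixed Lagrange multiplier and bounded perturbations, the solution operator is Lipschitz in the norm defined by the cost, with best constant $T/2$. For the constrained problem with data in the unit ball, a perturbation of small norm $\tau/T$ moves the optimal final state by $O(\sqrt{\tau/\log(1/\tau)})$. We find the best asymptotic constant in this bound and show that the optimal control has no uniform modulus of continuity. For unbounded perturbations we prove two sharp estimates: a Lipschitz bound, logarithmic in the weights, for comparable quadratic forms and a fixed multiplier, and a uniform Hölder bound for regular targets and zero desired trajectory.

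## 1. Introduction

This paper concerns a parabolic control problem in which the initial datum is the control. The final state has to lie within a tolerance $\varepsilon$ of a target, and the cost measures the size of the control and the distance from a desired trajectory.

Lazar, Molinari and Peypouquet [9] solved this problem by eigenfunction expansion. Grubišić, Lazar, Nakić and Tautenhahn [7] expressed the solution through the spectral calculus of the generator. Their Theorem 3.1 is a local Lipschitz estimate under perturbation of the data, the generator included. Its constant depends on the whole problem, and its proof passes through a Lagrange multiplier which blows up as $\varepsilon\to0$. Since small tolerances and small control weights are the interesting regime, we ask:

*How far can a change of the generator move the solution, uniformly in the weights and the tolerance?*

Stability of other parabolic control problems has been studied for perturbed potentials [10], for oscillating coefficients [4] and under growth conditions on the cost [6]. For backward parabolic equations, logarithmic convexity [1] gives continuous dependence on the model within a class of solutions obeying an a priori bound [3]. No such bound is assumed here. We are not aware of earlier work on the uniform question.

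The closest results belong to the theory of operator Lipschitz functions [2], whose general criteria give Lipschitz bounds with non-optimal constants. Without a tracking term, the final state for a fixed multiplier is a logistic function of the generator applied to the target. Its sharp constant is then given by [2, Corollary 1.1.2], and the same special case of Theorem 2.1(a) follows from the logarithmic–arithmetic mean inequality of Hiai and Kosaki [8].

We prove a sharp inequality for log-convex functions which handles all weights at once. It implies that every solution of $y'=Ay$ is followed by a solution of $z'=Bz$, throughout $[0,T]$, with *relative* error at most $\frac T2\|A-B\|$. This is the main tool for the constrained problem, where the multiplier moves with the generator and uniform Lipschitz continuity is lost.

Section 2 treats a fixed multiplier, and Section 3 gives the uniform modulus of continuity of the optimal final state. Section 4 deals with unbounded perturbations of the constrained problem. The examples in Section 5 show that the modulus and its constants are optimal.

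## 2. Setting of the problem and stability of the trajectories

Let $\mathcal H$ be a separable complex Hilbert space and $T>0$. Unless stated otherwise, $A$ and $B$ are nonpositive self-adjoint operators in $\mathcal H$. We call $t\mapsto e^{tA}u$, $u\in\mathcal H$, an *$A$-trajectory*. Given $\alpha,\varepsilon>0$, $0\le\beta\in L^\infty(0,T)$, $w\in L^2((0,T);\mathcal H)$ and $y^*\in\mathcal H$, we consider the problem of [7] without external force:
$$
\min\Big\{\frac\alpha2\|u\|^2+\frac12\int_0^T\beta(t)\|e^{tA}u-w(t)\|^2dt\ :\ \|e^{TA}u-y^*\|\le\varepsilon\Big\}.
$$
Its solution is $u_A^{\rm opt}$, and $y_A^{\rm opt}=e^{TA}u_A^{\rm opt}$ is the optimal final state. Put
$$
\Psi(\lambda)=\alpha+\int_0^T\beta(t)e^{2t\lambda}dt,\qquad \psi_A=\int_0^T\beta(t)e^{tA}w(t)\,dt,
$$
and, for $\mu\ge0$,
$$
y_A^\mu(t)=e^{tA}\big(\mu e^{2TA}+\Psi(A)\big)^{-1}(\mu e^{TA}y^*+\psi_A),\qquad r_A(\mu)=y^*-y_A^\mu(T).
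$$
By [7, Theorem 2.3], the optimal trajectory is $y_A^{\mu_A}$. Here $\mu_A=0$ if $\|r_A(0)\|\le\varepsilon$, and otherwise $\mu_A$ is the unique solution of $\|r_A(\mu)\|=\varepsilon$.

A *weight* is a finite positive Borel measure $m$ on $[0,T]$ with $m(\{0\})>0$. We write $|m|$ for its mass and $\|\cdot\|_m$ for the norm of $L^2(m;\mathcal H)$. Let $(E_Au)(t)=e^{tA}u$ and $D(\lambda)=\int e^{2t\lambda}dm(t)$. Then $E_A^*E_A=D(A)$, so
$$
P_A=E_AD(A)^{-1}E_A^*
$$
is the orthogonal projection of $L^2(m;\mathcal H)$ onto the $A$-trajectories. We have $y_A^\mu=P_AW$ for
$$
m=\alpha\delta_0+\beta\,dt+\mu\delta_T,\qquad W(0)=0,\quad W|_{(0,T)}=w,\quad W(T)=y^*. \tag{2.1}
$$

**Theorem 2.1.** *Let $m$ be any weight and $Q=|m|/m(\{0\})$.*

*(a) If $B$ is a bounded perturbation of $A$, then $\|P_A-P_B\|\le\frac T2\|A-B\|$.*

*(b) If $e^{-\nu}|A|\le|B|\le e^{\nu}|A|$ as quadratic forms, then $\|P_A-P_B\|\le\kappa(Q)\nu$, where*
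$$
\kappa(Q)=\inf_{\eta>0}\frac{\sqrt{1+\eta}}4\Big(2+\log\big(1+Q/\eta\big)\Big).
$$
*As $Q\to\infty$, $\kappa(Q)=\frac14\log Q+O(\log\log Q)$.*

**Corollary 2.2.** *If $B$ is a bounded perturbation of $A$, then for every $A$-trajectory $y$ there is a $B$-trajectory $z$ with*
$$
\|z(t)-y(t)\|\le\tfrac T2\|A-B\|\,\|y(t)\|\qquad\text{for all }t\in[0,T].
$$

**Remark 2.3.** The constants $T/2$ and $1/4$ are optimal for every fixed $\alpha,\beta$ in (2.1). For a scalar generator $\lambda$, the norm of $dP_\lambda/d\lambda$ is the standard deviation of the probability measure
$$
d\pi_\lambda=D(\lambda)^{-1}e^{2t\lambda}dm.
$$
If $2T\lambda=-\log(\mu/\alpha)$ and $\mu\to\infty$, then $\pi_\lambda\to\frac12(\delta_0+\delta_T)$. The standard deviation tends to $T/2$, and $|\lambda|T/2\sim\frac14\log Q$. Thus (a) is an operator version of Popoviciu's bound on the variance. In Corollary 2.2, the least relative error for $A=0$, $B=-\nu$ is $\tanh(T\nu/2)$, so $T/2$ is optimal there too.

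We prepare the proof with two lemmas.

**Lemma 2.4.** *Let $R$ be smooth, positive and log-convex on $[0,T]$, and let $k=R'/R$. Suppose that $\theta\ge T$, or that $0<\theta<T$ and $k(\theta)\ge4/\theta$. Then for every probability measure $\pi$ on $[0,T]$, with $N(s)=\pi((s,T])$,*
$$
\int_0^TN(1-N)R\,ds\le\frac\theta4\int R\,d\pi .
$$

*Proof.* We may assume $\theta\le T$ and rescale time so that $\theta=1$. Since $\int R\,d\pi=R(0)+\int_0^TkNR\,ds$, we have to show
$$
\int_0^T\big(4N(1-N)-kN\big)R\,ds\le R(0).
$$
On $(1,T]$ we have $k\ge4$, and the integrand is nonpositive. On $[0,1]$ we use
$$
4N(1-N)-kN\le\frac{k}{e^k-1},\qquad 0\le N\le1,\quad k\in\mathbb R, \tag{2.2}
$$
where the right side is $1$ at $k=0$.

With $N=(1-p)/2$ and $k=2x$, inequality (2.2) reads $1-p^2+xp\le x\coth x$ for $|p|\le1$. If $|x|\ge2$, the left side is at most $|x|$, which suffices. If $|x|\le2$, it is at most $1+x^2/4$. This suffices too, because
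$$
\frac{x\coth x-1}{x^2}=\sum_{n\ge1}\frac2{x^2+n^2\pi^2}
$$
decreases in $|x|$ and exceeds $1/4$ at $x=2$.

Now put
$$
\Theta(s,k)=\int_s^1e^{-kt}dt\Big/\int_0^1e^{-kt}dt .
$$
Then $\Theta(0,k)=1$, $\Theta(1,k)=0$ and $\partial_s\Theta+k\Theta=-k/(e^k-1)$. Also $\partial_k\Theta\le0$, since
$$
\frac{\Theta}{1-\Theta}=\int_s^1e^{-k(t-s)}dt\Big/\int_0^se^{k(s-t)}dt
$$
decreases in $k$. As $k'\ge0$, we obtain
$$
\frac d{ds}\big[R(s)\Theta(s,k(s))\big]\le-\frac{k}{e^k-1}R .
$$
Integration over $[0,1]$ and (2.2) finish the proof. ∎

**Lemma 2.5.** *Let $A$ be bounded and self-adjoint, of any sign, and let $\theta$ be positive and continuous on $\sigma(A)$. Suppose that for each $\lambda\in\sigma(A)$ the function $R_\lambda(s)=e^{-2s\lambda}R(s)$ and the number $\theta(\lambda)$ satisfy the assumptions of Lemma 2.4. If $f$ is continuous and $\xi(t)=\int_0^te^{(t-s)A}f(s)\,ds$, then*
$$
\|(1-P_A)\xi\|_m^2\le\frac14\int R\,dm\int_0^T\frac{\|\theta(A)^{1/2}f(s)\|^2}{R(s)}ds .
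$$

*Proof.* Represent $A$ as a multiplication operator on an $L^2$ space. Both sides are integrals of the corresponding scalar expressions, so it is enough to treat $A=\lambda\in\mathbb R$. Then $P_\lambda$ replaces $e^{-t\lambda}\xi(t)$ by its $\pi_\lambda$-mean. With $N(s)=\pi_\lambda((s,T])$, the Cauchy–Schwarz inequality gives
$$
\begin{aligned}
\|(1-P_\lambda)\xi\|_m^2&=D(\lambda)\int\Big|\int_0^T\big(\mathbf 1_{s<t}-N(s)\big)e^{-s\lambda}f(s)\,ds\Big|^2d\pi_\lambda(t)\\
&\le D(\lambda)\int_0^TN(1-N)R_\lambda\,ds\int_0^T\frac{|f|^2}R\,ds .
\end{aligned}
$$
Apply Lemma 2.4 and note that $D(\lambda)\int R_\lambda\,d\pi_\lambda=\int R\,dm$. ∎

*Proof of Theorem 2.1.* Consider first a smooth path of bounded self-adjoint generators, and denote derivatives along it by a dot. From $PE=E$ we get $\dot PE=(1-P)\dot E$. The operator $\dot P$ is self-adjoint and off-diagonal with respect to $P$. Hence
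$$
\|\dot P\|=\|\dot PP\|=\sup_y\frac{\|(1-P)\xi\|_m}{\|y\|_m},\qquad \xi(t)=\int_0^te^{(t-s)A}\dot Ay(s)\,ds,
$$
where $A$ is the current point of the path and $y$ runs over the nonzero $A$-trajectories. The function $\|y(t)\|^2$ is the Laplace transform of a positive measure. It is therefore log-convex, and it remains so when a positive constant is added.

For (a), Lemma 2.5 with $R=\|y\|^2$ and $\theta=T$ gives $\|\dot P\|\le\frac T2\|\dot A\|$. Integrate along the segment from $A$ to $B$. The sign of the generators is not used here.

For (b), assume also that the generators are boundedly invertible. Join them by
$$
A_\sigma=-|A|^{1/2}\big(|A|^{-1/2}|B||A|^{-1/2}\big)^\sigma|A|^{1/2},\qquad0\le\sigma\le1 .
$$
At every point of this path, again denoted by $A$, we have $\pm\dot A\le\nu|A|$. Choose
$$
R=\|y\|^2+\eta\frac{\|y\|_m^2}{|m|},\qquad L=\log\frac{R(0)}{R(T)},\qquad\theta(\lambda)=\frac{L+4}{2|\lambda|}.
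$$
Since $m(\{0\})\|y(0)\|^2\le\|y\|_m^2$, we have $L\le\log(1+Q/\eta)$. If $\theta<T$, convexity and monotonicity of $\log R$ give
$$
(\log R_\lambda)'(\theta)\ge2|\lambda|-L/\theta=4/\theta,
$$
so Lemma 2.5 applies. Moreover,
$$
\big\||A|^{-1/2}\dot Ay\big\|^2\le\nu^2\big\||A|^{1/2}y\big\|^2=-\tfrac{\nu^2}2R' .
$$
It follows that $\|\dot P\|^2\le\frac{\nu^2}{16}(1+\eta)L(L+4)$. Use $L(L+4)\le(L+2)^2$ and integrate along the path. The asymptotics of $\kappa$ follow by taking $\eta=1/\log Q$.

General generators are approximated as follows. In (a), take $A_n=\max(A,-n)$ and $B_n=A_n+(B-A)$. In (b), take $A_n=-\varphi_n(|A|)$ and $B_n=-\varphi_n(|B|)$ with $\varphi_n(x)=\frac1n+\frac{x}{1+x/n}$. This preserves the hypothesis, since $\varphi_n$ is operator monotone and $\varphi_n(e^\nu x)\le e^\nu\varphi_n(x)$.

In both cases the approximants have a common upper bound and converge in the strong resolvent sense. Thus $E_{A_n}$, $E_{A_n}^*$ and $D(A_n)^{-1}$ converge strongly, and $P_{A_n}\to P_A$ strongly. The same holds for $B_n$, so the bounds pass to the limit. ∎

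*Proof of Corollary 2.2.* Let $\delta=\frac T2\|A-B\|$ and
$$
\varphi_t(v)=\|e^{tB}v-y(t)\|^2-\delta^2\|y(t)\|^2 .
$$
The sets $\{\varphi_t\le0\}$ are weakly closed, and $\{\varphi_0\le0\}$ is weakly compact. It suffices to show that they intersect for any finitely many times $0=t_0<\dots<t_n$.

If they do not, the continuous, convex and coercive function $\max_i\varphi_{t_i}$ has a minimum $c>0$. Separate $(-\infty,c)^{n+1}$ from the convex set of vectors which dominate $(\varphi_{t_i}(v))_i$ for some $v$. This gives a probability vector $(p_i)$ with $\sum p_i\varphi_{t_i}\ge c$ on $\mathcal H$. As $\varphi_0$ is bounded below, we can increase $p_0$ slightly and keep the sum positive. For the weight $m=\sum p_i\delta_{t_i}$ we then have $\|P_By-y\|_m>\delta\|y\|_m$, contrary to Theorem 2.1(a). ∎

## 3. Sensitivity of the optimal final state

We now fix the tolerance, so that each generator has its own multiplier.

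**Theorem 3.1.** *Let $\|y^*\|\le1$, $\|w(t)\|\le1$ a.e., and $T\|A-B\|\le\tau$. Then*
$$
\|y_A^{\rm opt}-y_B^{\rm opt}\|^2\le3\varepsilon\tau. \tag{3.1}
$$
*Moreover, there are absolute constants $C,\tau_0>0$ such that, for $0<\tau\le\tau_0$ and $\Lambda=\log(1/\tau)$,*
$$
\|y_A^{\rm opt}-y_B^{\rm opt}\|^2\le\Big(c\,\varepsilon\|y_A^{\rm opt}\|+C\frac{\log\Lambda}\Lambda\Big)\frac\tau\Lambda. \tag{3.2}
$$
*Here $c=4$ in general, and $c=8/3$ if $w=0$.*

**Remark 3.2.** Neither value of $c$ can be lowered, by Theorem 5.1. Other bounded data reduce to the stated normalisation by scaling $(y^*,w,\varepsilon)$.

From now on $m$ and $W$ are given by (2.1). Put
$$
F(\lambda)=F_\mu(\lambda)=\frac{\mu e^{2T\lambda}}{\mu e^{2T\lambda}+\Psi(\lambda)} .
$$
Let $\mu>0$. The function $\ell=\log\frac F{1-F}=\log\mu+2T\lambda-\log\Psi$ satisfies $0<\ell'\le2T$. In particular $F$ is increasing, and $F(0)=\mu/|m|$. From $r_A(\mu)=D(A)^{-1}(\Psi(A)y^*-e^{TA}\psi_A)$ we get
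$$
r_A(\mu)=\big(1-(1-\mu'/\mu)F_\mu(A)\big)r_A(\mu'),\qquad0\le\mu'\le\mu. \tag{3.3}
$$
The compression of $P_A$ to the functions supported in $\{T\}$ is $F(A)$. Therefore
$$
\|F(A)-F(B)\|\le\tfrac T2\|A-B\|. \tag{3.4}
$$
Finally, every $A$-trajectory $y$ satisfies
$$
y(T)=F(A)^{1/2}h,\qquad\|h\|=\mu^{-1/2}\|y\|_m, \tag{3.5}
$$
with $h=\mu^{-1/2}D(A)^{1/2}y(0)$.

**Lemma 3.3.** *Under the assumptions of Theorem 3.1, for all $\mu\ge0$ we have $\|y_A^\mu(T)\|\le1$ and $\|y_A^\mu(T)-y_B^\mu(T)\|\le\frac32\tau$.*

*Proof.* We have $\|W\|_m^2\le|m|$, and the norm of a trajectory does not increase in time. This gives the first claim. For the second, take the $L^2(m)$ norm in $t$ of
$$
y_A^\mu(T)-y_B^\mu(T)=e^{(T-t)A}\big(y_A^\mu(t)-y_B^\mu(t)\big)+\big(e^{(T-t)A}-e^{(T-t)B}\big)y_B^\mu(t).
$$
The two terms contribute at most $\frac\tau2|m|^{1/2}$ and $\tau|m|^{1/2}$, by Theorem 2.1(a) and Duhamel's formula respectively. ∎

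**Lemma 3.4.** *For arbitrary generators and data with $\mu_A\le\mu_B$, there is $v\in\{r_A(\mu_A),r_B(\mu_B)\}$ such that*
$$
\|y_A^{\rm opt}-y_B^{\rm opt}\|^2\le2\,|\langle r_B(\mu_A)-r_A(\mu_A),v\rangle| .
$$

*Proof.* If $\mu_A=\mu_B$, the left side is the difference of the two inner products in question. Otherwise take $v=r_B(\mu_B)$. Then $\|r_A(\mu_A)\|\le\varepsilon=\|v\|$, and (3.3) gives $\langle r_B(\mu_A),v\rangle\ge\varepsilon^2$. Hence
$$
\|r_A(\mu_A)-v\|^2\le2\varepsilon^2-2\operatorname{Re}\langle r_A(\mu_A),v\rangle\le2\operatorname{Re}\langle r_B(\mu_A)-r_A(\mu_A),v\rangle .\qquad∎
$$

*Proof of Theorem 3.1.* The two lemmas give (3.1). They also give (3.2) if $\mu_A=\mu_B$. Otherwise one of the constraints is active, so $\varepsilon\le2$. By (3.1) we may then exchange $\|y_A^{\rm opt}\|$ and $\|y_B^{\rm opt}\|$ in (3.2), and assume $\mu_A<\mu_B=:\mu$. Write
$$
y_A=y_A^\mu,\quad y_B=y_B^\mu,\quad x=r_A(\mu_A),\quad r=r_A(\mu),\quad\vartheta=1-\mu_A/\mu .
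$$
All implied constants below are absolute.

*Step 1: reduction.* Since $\|r_B(\mu)\|=\varepsilon$, Lemma 3.3 gives
$$
\Delta:=\varepsilon^2-\|r\|^2=2\operatorname{Re}\langle r,y_A(T)-y_B(T)\rangle+O(\tau^2)=O(\tau). \tag{3.6}
$$
By (3.3), $r=(1-\vartheta F(A))x$. Therefore
$$
\vartheta\langle F(A)x,x\rangle\le\|x\|^2-\|r\|^2\le\Delta,\qquad\|x-r\|^2\le\vartheta F(0)\Delta .
$$
Using Lemma 3.3 again,
$$
\|y_A^{\rm opt}-y_B^{\rm opt}\|^2\le\vartheta F(0)\Delta+O(\tau^{3/2}). \tag{3.7}
$$
If $\vartheta F(0)\le\Lambda^{-2}$, we are done. Otherwise both $\vartheta$ and $\mu/|m|$ exceed $\Lambda^{-2}$. Multiplying $m$ by a constant changes no projection, so we may take $\mu=1$. Then
$$
\|y_B\|_m\le\|W\|_m\le\Lambda,\qquad\|F(A)^{1/2}r\|^2=O(\tau\Lambda^2). \tag{3.8}
$$

*Step 2: the residual and the final state are spectrally separated.* Put
$$
a=-\Lambda+8\log\Lambda,\qquad b=\begin{cases}-8\log\Lambda&\text{in general},\\ \Lambda/2-8\log\Lambda&\text{if }w=0.\end{cases}
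$$
Let $\Pi$ be the spectral projection of $A$ for $\{\ell\le a\}$, and $\Pi'$ that of $B$ for $\{\ell\ge b\}$. These sets are at distance at least $(b-a)/(2T)$. The identity $\Pi\Pi'=\int_0^\infty\Pi e^{sA}(B-A)e^{-sB}\Pi'\,ds$ yields the Davis–Kahan bound [5]
$$
\|\Pi\Pi'\|\le\frac{2\tau}{b-a}. \tag{3.9}
$$
We claim that
$$
\|(1-\Pi)r\|=O(\Lambda^{-3}),\qquad\|(1-\Pi')y_B(T)\|=O(\Lambda^{-3}). \tag{3.10}
$$
The first bound follows from (3.8), because $1/F\le1+e^{-a}$ on $\{\ell>a\}$. In the general case the second follows from (3.5) and (3.8), because $F\le\Lambda^{-8}$ on $\{\ell<b\}$.

If $w=0$, then $y_B(T)=F(B)y^*=e^{\ell(B)}r_B(\mu)$. By (3.4), (3.8) and Lemma 3.3, $\|F(B)^{1/2}r_B(\mu)\|^2=O(\tau\Lambda^2)$. On $\{\ell<b\}$ we have
$$
e^{2\ell}=(e^{2\ell}+e^\ell)F\le2\tau^{-1}\Lambda^{-16}F,
$$
which gives the second bound in this case too.

*Step 3: estimate of $\Delta$.* Apply Corollary 2.2 to the $B$-trajectory $\tilde y=(1-\Pi')y_B$. It gives an $A$-trajectory $z$ with $\|z(t)-\tilde y(t)\|\le\frac\tau2\|\tilde y(t)\|$ for all $t$. Decompose
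$$
\Pi(y_B-y_A)=\Pi\Pi'y_B+\Pi(\tilde y-z)+\zeta,\qquad\zeta=\Pi(z-y_A).
$$
By Theorem 2.1(a), (3.8) and (3.9), every term other than $\zeta$ has $L^2(m)$ norm $O(\tau\Lambda)$. Hence $\|\zeta\|_m=O(\tau\Lambda)$. As $\zeta$ is an $A$-trajectory, (3.5) and (3.8) give
$$
|\langle r,\zeta(T)\rangle|\le\|F(A)^{1/2}r\|\,\|\zeta\|_m=O(\tau^{3/2}\Lambda^2).
$$
By (3.10) and Lemma 3.3, both $\|\tilde y(T)-z(T)\|$ and $\langle(1-\Pi)r,y_B(T)-y_A(T)\rangle$ are $O(\tau\Lambda^{-3})$. Since $\|r\|\le\varepsilon$, (3.6) and (3.9) now give
$$
\Delta\le\frac{4\tau}{b-a}\,\varepsilon\|y_B^{\rm opt}\|+O(\tau\Lambda^{-3}).
$$
Finally, $b-a=4\Lambda/c-16\log\Lambda$. Insert this in (3.7) and use $\vartheta F(0)\le1$. ∎

## 4. Unbounded perturbations

For $0<\gamma\le1$ we measure the perturbation by the condition
$$
|\langle Ax,x'\rangle-\langle x,Bx'\rangle|\le\nu\,\|(1-A)^\gamma x\|\,\|(1-B)^\gamma x'\|,\qquad x\in\operatorname{Dom}A,\ x'\in\operatorname{Dom}B. \tag{4.1}
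$$
For $\gamma=1$ it says that $\|(1-A)^{-1}-(1-B)^{-1}\|\le\nu$.

**Theorem 4.1.** *Assume (4.1) and $w=0$. Let $0<\sigma\le\gamma$, and let $y^*$ belong to the domains of $(1-A)^\sigma$ and $(1-B)^\sigma$. Then, for all $\alpha,\beta,\varepsilon$,*
$$
\|y_A^{\rm opt}-y_B^{\rm opt}\|^2\le2\Big(\frac{T\nu}2\Big)^{\sigma/\gamma}\|(1-A)^\sigma y^*\|\,\|(1-B)^\sigma y^*\| .
$$
*The exponent $\sigma/\gamma$ cannot be increased.*

**Remark 4.2.** Let $A=\nabla\cdot a\nabla$ and $B=\nabla\cdot b\nabla$ with Dirichlet conditions and measurable coefficients between two positive constants. Taking $\sigma=\gamma=\frac12$ gives, for $w=0$ and $y^*\in H_0^1$,
$$
\|y_A^{\rm opt}-y_B^{\rm opt}\|\le C\sqrt{T\|a-b\|_\infty}\;\|y^*\|_{H^1},
$$
where $C$ depends only on those two constants.

**Remark 4.3.** Such perturbations are not covered by the sensitivity theorem of [7], notwithstanding Remark 3.2(ii) there. Its hypothesis requires $\|(z-A)^{-1}-(z-B)^{-1}\|\le\nu|\operatorname{Im}z|^{-2}$ far out on a vertical line. Along that line $z^2(z-A)^{-1}x-zx\to Ax$ for $x\in\operatorname{Dom}A$, and likewise for $B$. The hypothesis therefore implies (4.1) with $\gamma=0$, so the perturbation is bounded.

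*Proof of Theorem 4.1.* Assume $\mu_A\le\mu_B$ and let $F=F_{\mu_A}$. For bounded generators, (3.4) implies
$$
\|F(B)K-KF(A)\|\le\tfrac T2\|BK-KA\| \tag{4.2}
$$
for every bounded $K$. This step is standard [2]: apply (3.4) to $A\oplus B$ and its conjugate by $\exp\big(it\begin{pmatrix}0&K^*\\K&0\end{pmatrix}\big)$, and differentiate at $t=0$.

Restrict $A$ and $B$ to their spectral subspaces for $[-n,0]$, and let $K$ be the orthogonal projection from the first subspace to the second. Put
$$
K_z=(1-B)^{-z}K(1-A)^{-z},\qquad X_z=F(B)K_z-K_zF(A).
$$
Since $0\le F\le1$, we have $\|X_z\|\le\|F(B)-F(A)\|\le1$ for $\operatorname{Re}z=0$. By (4.1) and (4.2), $\|X_z\|\le T\nu/2$ for $\operatorname{Re}z=\gamma$. The three lines theorem and the limit $n\to\infty$ give
$$
|\langle(F(A)-F(B))x,x'\rangle|\le(T\nu/2)^{\sigma/\gamma}\|(1-A)^\sigma x\|\,\|(1-B)^\sigma x'\| .
$$
As $w=0$, we have $r_B(\mu_A)-r_A(\mu_A)=(F(A)-F(B))y^*$. The vector $v$ of Lemma 3.4 is $g(A)y^*$ or $g(B)y^*$ with $0\le g\le1$. Taking $(x,x')=(v,y^*)$ or $(y^*,v)$, respectively, proves the estimate.

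For sharpness let $\mathcal H=\mathbb C^2$, $\beta=0$ and
$$
A=-n,\qquad B=-\operatorname{diag}(n,n+1),\qquad y^*=n^{-\sigma}(1,1),\qquad\varepsilon=n^{-\sigma}.
$$
Then (4.1) holds with $\nu=n^{-2\gamma}$, and the two norms of $y^*$ in the theorem stay bounded. For $\beta=0$, a scalar shift of the generator does not change the optimal final state. Hence $n^\sigma(y_A^{\rm opt}-y_B^{\rm opt})$ is independent of $n$. It is nonzero, since only $y_A^{\rm opt}$ is parallel to $(1,1)$. The squared distance is thus a positive multiple of $\nu^{\sigma/\gamma}$. ∎

## 5. Examples

### 5.1. Targets with two modes

The following result applies, for instance, to the Dirichlet Laplacian on a bounded domain.

**Theorem 5.1.** *Fix $\alpha$, $\beta$ and $\varepsilon\in(0,1)$. Suppose that $A$ has eigenvalues $\lambda_1>\lambda_2>\cdots$ with $\lambda_k\to-\infty$ and $\lambda_{k+1}/\lambda_k\to1$.*

*(a) Let $c=8/3$, or let $c=4$ and $\beta\ne0$. For all small $\tau$ there are $B,y^*,w$ as in Theorem 3.1, depending on $\tau$ and with $w=0$ if $c=8/3$, such that $\|y_A^{\rm opt}\|$ has a positive limit and*
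$$
\|y_A^{\rm opt}-y_B^{\rm opt}\|^2\sim c\,\varepsilon\|y_A^{\rm opt}\|\frac{\tau}{\log(1/\tau)}\qquad(\tau\to0).
$$

*(b) For every $\tau>0$ there is a sequence of pairs $(B,y^*)$ as in Theorem 3.1, with $w=0$, along which $u_A^{\rm opt}$ stays bounded and $\|u_B^{\rm opt}\|\to\infty$.*

*Proof.* Let $e_k$ be corresponding unit eigenvectors. Put $B=UAU^*$, where
$$
Ue_1=\cos\phi\,e_1+\sin\phi\,e_k,\qquad Ue_k=\cos\phi\,e_k-\sin\phi\,e_1, \tag{5.1}
$$
and $U$ is the identity on $\{e_1,e_k\}^\perp$. Then $\|A-B\|=(\lambda_1-\lambda_k)|\sin\phi|$. For large $k$ we choose $|\phi|$ small so that this equals $\tau/T$.

(a) For constant $w$ we have $r_A(0)=y^*-G(A)w$, where
$$
G(\lambda)=\frac{e^{T\lambda}}{\Psi(\lambda)}\int_0^T\beta(t)e^{t\lambda}dt .
$$
Fix $p>0$ small enough for the following data to lie in the unit ball when $\tau$ is small.

- For $c=8/3$, take $w=0$, $\varrho=p$ and $y^*=pe_1+\varepsilon e_k$.
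- For $c=4$, take $w=pe_1/G(\lambda_1)$, $\varrho=\sqrt\tau$ and $y^*=(p+\varrho)e_1+\varepsilon e_k$.

In both cases $r_A(0)=\varrho e_1+\varepsilon e_k$, so the constraint is active. Let $k$ be the least index with $\varrho e^{2T\lambda_k}\le\tau^{3/2}\Lambda^{-3}$, and take $\phi>0$. Then $2T|\lambda_k|\sim4\Lambda/c$ and $\phi\sim c\tau/(2\Lambda)$.

With $F=F_{\mu_A}$, the optimal residual for $A$ is
$$
xe_1+\varepsilon(1-F(\lambda_k))e_k,\qquad x=\varrho(1-F(\lambda_1)).
$$
Its norm is $\varepsilon$, whence $\varepsilon^2F(\lambda_k)\le x^2\le2F(\lambda_k)$. Consequently
$$
x^3\le2\varrho(1-F(\lambda_1))F(\lambda_k)\le2\varrho e^{\ell(\lambda_k)-\ell(\lambda_1)}=O(\varrho e^{2T\lambda_k}).
$$
Thus $x=O(\sqrt\tau/\Lambda)$ and $y_A^{\rm opt}\to pe_1$. In particular,
$$
\langle r_A(\mu_A),Ue_1\rangle=O(x+\phi)=o(\sqrt\phi).
$$

Since $G(\lambda_k)\to0$, the coefficients of $r_B(0)$ with respect to $Ue_1$ and $Ue_k$ are $\varrho+O(\phi)$ and $q=\varepsilon-(p+o(1))\phi$. As $\phi=o(\varrho^2)$, the constraint is active for $B$ too. By (3.3), the $Ue_k$-coefficient of $r_B(\mu_B)$ lies in $[0,q]$. Hence
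$$
|\langle r_B(\mu_B),Ue_1\rangle|^2\ge\varepsilon^2-q^2\sim2\varepsilon p\phi\sim c\,\varepsilon p\,\tau/\Lambda .
$$
This is the required lower bound, and the upper bound is (3.2).

(b) Keep $\tau$ fixed, take $y^*=pe_1+\varepsilon e_k$ and $\phi<0$, and let $k\to\infty$. The control $pe^{-T\lambda_1}e_1$ is admissible for $A$, and its cost does not depend on $k$. So $u_A^{\rm opt}$ stays bounded. Every admissible control for $B$ satisfies
$$
\|u\|\ge e^{T|\lambda_k|}\big(\langle y^*,Ue_k\rangle-\varepsilon\big)\sim\frac{p\tau\,e^{T|\lambda_k|}}{T|\lambda_k|}\to\infty .\qquad∎
$$

### 5.2. 1D heat equation with a fixed target

The exponent $1/2$ is not caused by varying the target. Let $A=\partial_x^2$ on $(0,\pi)$ with Dirichlet conditions, so that $\lambda_n=-n^2$. Fix $\alpha,\beta$, let $w=0$, and take the target $y^*=\chi_{[3\pi/5,4\pi/5]}$ of [7, Section 5.1]. Its sine coefficients satisfy $y_1>0$ and $y_k=y_1/k$ for $k\equiv1\pmod{10}$. For large $k$ of this form put $\varepsilon^2=\sum_{n\ge k}y_n^2$, and define $B$ by (5.1) with $\phi=e^{-Tk}$.

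Let $x$ be the norm of the part of $r_A(\mu_A)$ in the first $k-1$ modes. As above, $x^2\le2F(\lambda_k)$ and $x\le1-F(\lambda_{k-1})$. So $x^3=O(e^{-4Tk})$ and $x=o(\phi)$.

The part of $y^*$ in the modes $Ue_n$, $n\ge k$, has squared norm $\varepsilon^2-(2y_1^2+o(1))\phi/k$. Hence the part of $r_B(\mu_B)$ in the modes $Ue_n$, $n<k$, has squared norm at least $(2y_1^2+o(1))\phi/k$. The part of $r_A(\mu_A)$ in these modes has norm $O(\phi)$. Since $\tau=T\|A-B\|\asymp k^2\phi$ and $\log(1/\tau)\asymp k$, there is $c_0>0$ with
$$
\|y_A^{\rm opt}-y_B^{\rm opt}\|^2\ge c_0\,\frac{\tau}{\log^3(1/\tau)}
$$
along this sequence. Even for this one target, no Hölder exponent above $1/2$ holds uniformly in the tolerance.

## 6. Conclusion

Under bounded perturbations of the generator, three different degrees of stability hold uniformly in the weights and the tolerance. The solution operator at a fixed multiplier is Lipschitz with constant $T/2$. The constrained final state, for bounded data, has the exact modulus $\sqrt{\tau/\log(1/\tau)}$. The constrained control has no uniform modulus.

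The examples show where the loss comes from. When the effective cut-off frequency lies in a gap of the spectrum, the norm of the residual hardly depends on the multiplier, so a small change of the generator forces a large change of the multiplier.

The proofs use self-adjointness through the spectral theorem and the log-convexity of trajectories. We have not treated non-self-adjoint or time-dependent generators, external forces, or a nonzero desired trajectory in Theorem 4.1.
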